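\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mat}{\mathbf}
\newcommand{\tr}{^\intercal}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\nv}{n_{\text{V-eff}}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Minimum Hellinger
Distance Estimators in Survey Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kepplinger and Vidyashankar state a central limit theorem for the minimum
Hellinger distance estimator (MHDE) built from a Horvitz--Thompson kernel
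density estimate. We give a short proof based on one pointwise bound for the
square root of that estimate. We obtain: (i) $L^1$-consistency of the density
estimate; (ii) a linear expansion of the MHDE with an explicit bias term,
valid whenever $h\to0$ and $nh^d\to\infty$; and (iii) for vanishing sampling
fractions, a necessary and sufficient condition for the stated Normal limit.
The original statement needs repair: one of its hypotheses is never
satisfied, and it is false once that hypothesis is deleted. Our expansion
does not use this hypothesis or any substitute for it. It also gives the
correct covariance for positive sampling fractions.
\end{abstract}

\section{Introduction}

Survey weights can give a few unusual responses great influence over a fitted
model. To limit that influence, Kepplinger and Vidyashankar \cite{KV} fit the
model by minimizing its Hellinger distance to a Horvitz--Thompson (HT)
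adjusted kernel density estimator (KDE). Their main inferential result
\cite[Theorem~3.11]{KV} is a central limit theorem (CLT) for this minimum
Hellinger distance estimator (MHDE). The proof splits the estimating function
into six terms, localizes to compact sets and truncates the score. It builds
on a consistency theorem derived from Bernstein bounds over a grid of cells.

For independent data the theory goes back to Beran \cite{Beran}, from whom we
take the Taylor argument and the device of completing a square. Tamura and
Boos \cite{TB} treat unbounded supports by truncation. Expanding around the
mean of the KDE, and the resulting bias term $b$ below, come from their work,
which is the closest to ours. The proof in \cite{KV} draws on \cite{CV}, and
the sequel \cite{WKV} concerns finitely many cells, where no kernel is needed.

Our proof rests on two observations. First, the normalizing constant of the
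KDE does not affect the maximizer, so it can be dropped. Second, the
unnormalized KDE $T$ and its mean $g_h$ satisfy a bound of the form
\[
\E\big(\sqrt{T(y)}-\sqrt{g_h(y)}\big)^2\lesssim\min\{g_h(y),\,1/(nh^d)\}
\qquad\text{for every }y.
\]
This is the kernel version of a familiar bound for histograms. It covers the
center and the tails of the distribution together. It yields consistency,
convergence of the Hessian and control of the only nonlinear remainder.

The statement in \cite{KV} cannot be taken over unchanged. One clause of its
Assumption A10 holds for no density, so the theorem as printed is vacuously
true. We do not count that as a proof. With the clause deleted, the theorem
is false. We therefore prove an expansion under a subset of the remaining
hypotheses. When the sampling fraction vanishes, it shows that the stated
limit holds \emph{if and only if} an explicit bias is negligible. When the
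sampling fraction does not vanish, it supplies the factor by which the stated
covariance must be corrected.

Section~\ref{sec:method} defines the estimator, and Section~\ref{sec:theory}
states the results. Section~\ref{sec:examples} shows that each change to the
statement is forced. The main proofs are in the appendices and use no result
of \cite{KV}.

\subsection{Background}

A population consists of $N$ i.i.d.\ pairs $(Y_i,Z_i)$ from a fixed law on
$\R^d\times(0,\infty)$, where $Y_i$ has density $g$. The population size $N$,
the nominal sample size $n\le N$ and the bandwidth $h$ depend on an index
$\gamma\to\infty$, which we mostly suppress. Put $\alpha_\gamma=n/N$ and
$\bar Z=N^{-1}\sum_iZ_i$. Unit $i$ has inclusion indicator $\delta_i$ and
inclusion probability
\[
\pi_i=\min\{1,\ \alpha_\gamma Z_i/\bar Z\}.
\]
The cap at one only keeps the design well defined.

We treat both designs of \cite[Theorem~3.11]{KV}. Under Poisson sampling with
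probability proportional to size (Poisson--PPS), the $\delta_i$ are
independent Bernoulli$(\pi_i)$ variables given the population. Under simple
random sampling without replacement (SRS--WOR) we set $Z\equiv1$. The sampled
values are then $n$ i.i.d.\ draws from $g$, so in distributional statements
we may take the sample to be $\{1,\dots,n\}$.

\subsection{Notation}

The model is a family of densities $\{f_\theta:\theta\in\Theta\subseteq\R^p\}$.
Write $s_\theta=\sqrt{f_\theta}$, and let $\theta_0$ maximize the affinity
$\Gamma(\theta)=\int s_\theta\sqrt g$. Integrals are Lebesgue integrals, and
$x\wedge y=\min\{x,y\}$. The mean of a function $v$ and its unbiased HT
estimator are
\[
G(v)=\int vg,\qquad \hat G(v)=\frac1N\sum_{i=1}^N\frac{\delta_i}{\pi_i}v(Y_i).
\]
With $\dot s=\nabla_\theta s_\theta|_{\theta=\theta_0}$, put
\[
\phi=\frac{\dot s}{2\sqrt g}\,\1\{g>0\},\qquad
\bm\Sigma=G(\phi\phi\tr),\qquad \mat A=-\nabla^2\Gamma(\theta_0).
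\]
The two effective sample sizes are $\neff=N^2/\sum_i\pi_i^{-1}$ and
$\nv=N^2/\sum_i(\pi_i^{-1}-1)$. All of these agree with \cite{KV}. The labels
A1--A11 refer to the assumptions of that paper, and ours are C1--C5.

\section{Methodology}\label{sec:method}

For a kernel $K$ let $K_h(y)=h^{-d}K(y/h)$, and define
\[
k_i(y)=\frac{\delta_i}{N\pi_i}K_h(y-Y_i),\qquad
T=\sum_{i=1}^Nk_i,\qquad g_h=\E T=K_h*g.
\]
The HT-adjusted KDE is $\hat f=T/\int T$, with $\hat f=0$ for an empty
sample. The MHDE $\hat\theta$ is a measurable maximizer of
$\int s_\theta\hat f^{1/2}$. It therefore also maximizes
\[
M(\theta)=\int s_\theta\sqrt T,
\]
and we prove the CLT by working with $M$.

\section{Theory}\label{sec:theory}

We begin with the pointwise bound. Consistency of the KDE, consistency of the
MHDE and the limit distribution follow from it in that order.

\subsection{Consistency of the HT-adjusted KDE}

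The following conditions are implied by A1--A4.

\begin{enumerate}[label=\textbf{C\arabic*},series=cond]
\item (Kernel). $K$ is a bounded probability density.
\item (Bandwidth and growth). $h\to0$, $nh^d\to\infty$ and
$\alpha_\gamma\to\alpha\in[0,1]$.
\item (Design). For some $c_0\ge1$, the event
$\mathcal E=\{\max_i\pi_i^{-1}\le c_0/\alpha_\gamma\}$ has probability
tending to one.
\end{enumerate}

The event $\mathcal E$ depends only on $\mat Z=(Z_1,\dots,Z_N)$. Write
\[
\E_0X=\E[X\1_{\mathcal E}],\qquad
\epsilon=\frac{c_0\|K\|_\infty}{nh^d}\to0.
\]
By C3 and Markov's inequality, bounds on $\E_0$-moments give bounds in
probability.

\begin{lemma}[Second moments]\label{lem:moment}
Under C1 and C3, for every $v\in L^2(g)$ and $y\in\R^d$,
\begin{align}
\E_0\|\hat G(v)-G(v)\|^2&\le \frac{c_0}{n}\,G(\|v\|^2),\label{eq:var}\\
\E_0\big(\sqrt{T(y)}-\sqrt{g_h(y)}\big)^2&\le2\,\big(g_h(y)\wedge\epsilon\big).
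\label{eq:key}
\end{align}
\end{lemma}

\begin{theorem}[Consistency of the KDE]\label{thm:kde}
Under C1--C3, $\|\hat f-g\|_1\to0$ in probability. Moreover, there are
constants $r_\gamma\to0$ such that, for all $\tau\in(0,1]$,
\begin{equation}\label{eq:exp}
\Pp\big(\mathcal E\cap\{\|\hat f-g\|_1>r_\gamma+\tau\}\big)
\le2\exp\{-n\tau^2/(256c_0)\}.
\end{equation}
\end{theorem}

Both results are proved in Appendix~\ref{app:cons}.

\begin{remark}
The CLT does not use \eqref{eq:exp}. We include it because it sharpens the
tail bound of \cite[Theorem~3.1]{KV}, with $n$ in place of $\neff h^d$. By
Borel--Cantelli, convergence is almost sure if $n/\log\gamma\to\infty$ and,
almost surely, $\mathcal E$ occurs for all large $\gamma$. The almost sure
claim in \cite{KV} needs some such link between $n$ and $\gamma$. Without
one, each triple $(N,n,h)$ could be repeated for arbitrarily many independent
populations.
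\end{remark}

\subsection{Consistency of the MHDE}

The next condition is A5, and the argument is the usual one \cite{Beran,KV}.

\begin{enumerate}[label=\textbf{C\arabic*},resume=cond]
\item (Separation).
$\sup_{\|\theta-\theta_0\|\ge\eta}\Gamma(\theta)<\Gamma(\theta_0)$ for every
$\eta>0$.
\end{enumerate}

\begin{theorem}[Consistency of the MHDE]\label{thm:cons}
Under C1--C4, $\hat\theta\to\theta_0$ in probability.
\end{theorem}

\begin{proof}
Cauchy--Schwarz and $(\sqrt t-\sqrt x)^2\le|t-x|$ give
$|\int s_\theta\hat f^{1/2}-\Gamma(\theta)|\le\|\hat f-g\|_1^{1/2}$ for all
$\theta$. Hence
$\Gamma(\theta_0)-\Gamma(\hat\theta)\le2\|\hat f-g\|_1^{1/2}=o_{\Pp}(1)$, and
C4 applies.
\end{proof}

\subsection{Asymptotic normality}

After adding A6--A11 to A1--A5, Theorem~3.11 of \cite{KV} asserts that
\begin{equation}\label{eq:KV}
\sqrt{\nv}\,(\hat\theta-\theta_0)\Rightarrow
N_p(0,\mat A^{-1}\bm\Sigma\mat A^{-1}),
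\end{equation}
with an extra covariance factor $1-\alpha$ under SRS--WOR. We add only the
following condition.

\begin{enumerate}[label=\textbf{C\arabic*},resume=cond]
\item (Model smoothness). On an open ball $U\subseteq\Theta$ around
$\theta_0$, the map $\theta\mapsto s_\theta(y)$ is twice continuously
differentiable. Both derivatives are bounded in norm by a function $e(y)$
such that $e\sqrt{g_h}\to e\sqrt g$ in $L^1$. The matrix $\mat A$ is positive
definite, $\phi\in L^2(g)$, and $\dot s=0$ a.e.\ on $\{g=0\}$.
\end{enumerate}

This is A8 with its unspecified domination requirement made explicit. Any
$e\in L^2$ qualifies, as does any $e$ for which the functions $e\sqrt{g_h}$
have a common integrable majorant. The last clause is void in \cite{KV},
where $g>0$. Note that $\dot s=2\phi\sqrt g\in L^2$.

To describe the bias, put $\phi_h=\dot s\,\1\{g_h>0\}/(2\sqrt{g_h})$ and
\begin{align*}
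b&=\int\dot s\sqrt{g_h}, &
Q&=\int\phi_h\big(\sqrt T-\sqrt{g_h}\big)^2,\\
\rho&=\int\|\phi_h\|\,(g_h\wedge\epsilon), &
B&=b-\E[Q\mid\mat Z].
\end{align*}
The quantities $b$ and $\rho$ are deterministic, and so is $B$ when
$Z\equiv1$.

To describe the covariance, let $\mu=\E Z$. Condition C3 gives
$\Pp(\bar Z\le c_0Z_1)\to1$, while $\bar Z\to\mu$ in probability. Hence
$\mu\le c_0Z$ almost surely, and in particular $\mu<\infty$. Put
\[
w(Z)=\max\{\alpha,\mu/Z\},\qquad \kappa=\E\,w(Z),\qquad
\mat V=\E\big[w(Z)\,\phi(Y)\phi(Y)\tr\big].
\]
Then $w\le c_0$, and $\kappa\ge1$ by Jensen's inequality.

\begin{theorem}[Expansion and CLT]\label{thm:clt}
Assume C1--C5 and either design. Then
\begin{equation}\label{eq:expansion}
\big(\mat A+o_{\Pp}(1)\big)(\hat\theta-\theta_0)
=\hat G(\phi)+B+o_{\Pp}(n^{-1/2}),
\end{equation}
where $\sqrt n\,\hat G(\phi)\Rightarrow N_p(0,\mat V)$ and
$B=b+O_{\Pp}(\rho)$. Consequently
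\begin{equation}\label{eq:clt}
\sqrt n\,(\hat\theta-\theta_0)\Rightarrow N_p(0,\mat A^{-1}\mat V\mat A^{-1})
\end{equation}
whenever $\sqrt nB=o_{\Pp}(1)$, and in particular whenever
$\sqrt n(\|b\|+\rho)\to0$. If $\alpha=0$ or $Z\equiv1$, the condition
$\sqrt nB=o_{\Pp}(1)$ is also necessary for \eqref{eq:clt}.
\end{theorem}

\begin{corollary}\label{cor:KV}
Assume C1--C5 and $\mat V=\kappa\bm\Sigma$. This equality holds if $Z$ is
independent of $Y$, and it also follows from A7 and A11.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha=0$, then \eqref{eq:KV} holds if and only if
$\sqrt nB=o_{\Pp}(1)$.
\item For any $\alpha$, if $\sqrt nB=o_{\Pp}(1)$, then \eqref{eq:KV} holds
with $\neff$ in place of $\nv$. For $\alpha<1$ this amounts to keeping $\nv$
and multiplying the covariance by $\kappa/(\kappa-\alpha)$.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:clt}.

\begin{remark}
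Since $\int\dot s\sqrt g=\nabla\Gamma(\theta_0)=0$, we have
$\|b\|\le\|\dot s\|_2\|\sqrt{g_h}-\sqrt g\|_2$. The bound
$\int(g_h-g)^2/g=O(h^{2\beta})$ used in \cite{KV} thus gives $b=O(h^\beta)$.
The matching bandwidth condition is $\sqrt n\,h^\beta\to0$.
Section~\ref{sec:normal} shows that the condition $\sqrt n\,h^{2\beta}\to0$
of A9 is too weak.
\end{remark}

\section{Examples}\label{sec:examples}

This section explains the differences between Corollary~\ref{cor:KV} and the
printed theorem. The proofs in the appendices do not depend on it.

\subsection{The tail clause of A10}

Assumption A10 requires $g>0$. For compact sets $A_R\uparrow\R^d$, its tail
clause for the variance requires
$\sup_{h\le h_0(R)}\int_{A_R^c}(K_h^2*g)/g$ to tend to zero as $R\to\infty$.
This supremum is always infinite, even if the integral is multiplied by $h^d$.

\begin{proposition}
If $g>0$ and C1 holds, then $h^d\int_{D^c}(K_h^2*g)/g\to\infty$ as $h\to0$,
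for every compact set $D$.
\end{proposition}

\begin{proof}
As $h^dK_h^2/\|K\|_2^2$ is an approximate identity,
$h^dK_h^2*g\to\|K\|_2^2\,g$ in $L^1$. Every sequence $h\to0$ therefore has a
subsequence along which $h^d(K_h^2*g)/g\to\|K\|_2^2$ a.e. Apply Fatou's lemma
on $D^c$, which has infinite measure.
\end{proof}

The next two examples are scale families with $d=p=1$, $\Theta=[1/2,2]$ and
$g=f_1$, sampled by SRS--WOR with any $\alpha<1$. (A2 asks for $\alpha>0$,
while A6 allows $\alpha=0$. The examples cover both.) The kernels are
symmetric and Lipschitz, and $h=n^{-a}$ with $1/6<a<1/2$. In both examples
the envelope $e$ is in $L^2$, the variable $\phi(Y)$ has all moments, and
$K_h*\phi\to\phi$ uniformly. Also $|g_h-g|\le h^2m$ for small $h$, for a
function $m$ with $\int m^2/g<\infty$. Thus C1--C5 hold, and so do the
hypotheses of \cite{KV} with $\beta=3/2$, apart from the clause above.

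\subsection{Normal model}\label{sec:normal}

Let $f_\theta$ be the $N(0,\theta^2)$ density and $K=f_1$. Then
$g_h=f_\sigma$ with $\sigma^2=1+h^2$. Differentiating
$\int s_\theta s_\sigma=\{2\theta\sigma/(\theta^2+\sigma^2)\}^{1/2}$ at
$\theta=1$ gives $b\sim h^2/4$. For small $h$ we have
$|\phi_h(y)|\le1+y^2$. Splitting the integral at $y^2=4\log(1/\epsilon)$ then
gives $\rho=O(\epsilon\log^{3/2}(1/\epsilon))=o(n^{-1/2})$.

For $1/4<a<1/2$, Theorem~\ref{thm:clt} yields
$\sqrt n(\hat\theta-1)\Rightarrow N(0,1/2)$ for every $\alpha$. On this scale
the printed theorem predicts the variance $(1-\alpha)^2/2$, so the covariance
must be corrected when $\alpha>0$. For $a=1/5$ we get $\sqrt nB\to\infty$,
and $\sqrt n(\hat\theta-1)$ diverges although A9 holds.

\subsection{Cauchy model}

A small bandwidth does not by itself remove the bias. Let
$f_\theta(y)=\theta/\{\pi(\theta^2+y^2)\}$, $K(u)=(1-|u|)_+$ and $a=1/3$.
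Since $\sup_{|t|\le1}|g''(y+t)|\le Cg(y)$, we have $g_h/g=1+O(h^2)$
uniformly, and so $b=O(h^2)$. For small $h$ the function
\[
\phi_h(y)=\frac{y^2-1}{4(y^2+1)}\sqrt{\frac{g(y)}{g_h(y)}}
\]
is bounded by one in absolute value, nonnegative for $|y|\ge1$, and at least
$1/8$ for $|y|\ge2$.

For $|y|\ge2\sqrt{nh}$ and large $n$,
$\Pp(T(y)>0)\le n\Pp(|Y-y|\le h)\le1/2$. At such points
$\E(\sqrt T-\sqrt{g_h})^2\ge g_h/2$. Using \eqref{eq:key} on $[-1,1]$, we get
\[
\E Q\ge\frac1{16}\int_{|y|\ge2\sqrt{nh}}g_h-O(\epsilon)\ge\frac{c}{\sqrt{nh}}
\]
for some $c>0$. Thus $\sqrt n\,b\to0$ but $\sqrt nB\to-\infty$, and
$\sqrt n(\hat\theta-1)$ again diverges.

\section{Discussion}

Expanding around $g_h$ puts the factor $g_h$ from the variance of the KDE
against the same factor in the denominator. This cancellation is why no lower
bound on $g$, localization or truncation is needed. The smoothness and the
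tails of $g$ matter only through the size of the bias $B$.

Most of the argument uses the design only through \eqref{eq:var}. That bound
survives, with constant $2c_0$, if the $\delta_i$ are pairwise nonpositively
correlated given the population: split each coordinate of $v$ into its
positive and negative parts. For such designs the same proof gives
\eqref{eq:expansion} with $b+O_{\Pp}(\rho)$ in place of $B$. We have not
treated calibrated weights or the influence function results of \cite{KV}.

\appendix

\section{Proof of Consistency}\label{app:cons}

\subsection{Second moments}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Under SRS--WOR, $\hat G(v)$ is a mean of $n$ i.i.d.\ terms, and
\eqref{eq:var} is immediate. Under Poisson--PPS, given the population,
$\|\hat G(v)-G(v)\|^2$ has expectation
\[
\Big\|\frac1N\sum_iv(Y_i)-G(v)\Big\|^2
+\frac1N\sum_i\Big(\frac1{N\pi_i}-\frac1N\Big)\|v(Y_i)\|^2.
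\]
The $\E_0$-means of these two terms are at most $G(\|v\|^2)/N$ and
$(c_0/n-1/N)\,G(\|v\|^2)$. This proves \eqref{eq:var}.

Now take $v=K_h(y-\cdot)$. Since $v^2\le\|K\|_\infty h^{-d}v$, we get
$\E_0(T(y)-g_h(y))^2\le\epsilon g_h(y)$. Together with $\E T=g_h$ and
\[
(\sqrt t-\sqrt x)^2\le\min\{t+x,\ (t-x)^2/x\},
\]
this gives \eqref{eq:key}.
\end{proof}

\subsection{Consistency of the HT-adjusted KDE}

Recall that $\|\sqrt{g_h}-\sqrt g\|_2^2\le\|g_h-g\|_1\to0$, because $K_h$ is
an approximate identity. By \eqref{eq:key} and dominated convergence,
\[
\E_0\|\sqrt T-\sqrt{g_h}\|_2^2\le2\int(g\wedge\epsilon)+2\|g_h-g\|_1\to0.
\]
Hence $H=\|\sqrt T-\sqrt g\|_2=o_{\Pp}(1)$. We also have
$\|\hat f-T\|_1\le|1-\int T|\le\|T-g\|_1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:norm}
\|\hat f-g\|_1\le2\|T-g\|_1\le2H(H+2)=o_{\Pp}(1).
\end{equation}
This is the first claim of Theorem~\ref{thm:kde}. \qed

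\subsection{The exponential bound}

This subsection is not needed for the CLT. It combines the bounded
differences argument of Devroye \cite{Dev91} with the martingale method of
Yurinskii \cite{Yur}.

The function $\ell(x)=\min\{2x,\sqrt{\epsilon x}\}$ is $2$-Lipschitz, and
$\int\ell(g)\to0$. A nonnegative variable with mean $x$ and variance at most
$\epsilon x$ has mean absolute deviation at most $\ell(x)$. Let
$\bar f=N^{-1}\sum_iK_h(\cdot-Y_i)$ under Poisson--PPS, and $\bar f=T$ under
SRS--WOR. Put $F_1=\|\bar f-g\|_1$, $F_2=\|T-\bar f\|_1$ and $t=\tau/8$.

In both designs $\bar f$ is an ordinary KDE from $m\ge n$ independent
observations. Hence $\E F_1\le\int\ell(g)+3\|g_h-g\|_1\to0$. If changing any
one of $m$ independent arguments changes a function $F$ by at most $c$, then
$\Pp(F>\E F+t)\le\exp\{-2t^2/(mc^2)\}$ \cite[Theorem~6.2]{BLM}. With $c=2/m$
this gives $\Pp(F_1>\E F_1+t)\le\exp(-nt^2/2)$.

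Under SRS--WOR, $F_2=0$. Under Poisson--PPS, condition on a population in
$\mathcal E$. Then $T(y)$ has mean $\bar f(y)$ and variance at most
$\epsilon\bar f(y)$, so $F_2$ has mean at most $\int\ell(g)+2F_1$. The Doob
martingale of $F_2$ has increments $(\delta_i-\pi_i)a_i$, where $a_i$ depends
on $\delta_1,\dots,\delta_{i-1}$ and $|a_i|\le1/(N\pi_i)$. Each increment is
bounded by $c_0/n$ and has conditional variance at most $c_0/(nN)$. Since
$\exp(x)\le1+x+x^2$ for $|x|\le1$, the centered $F_2$ has moment generating
function at most $\exp(\lambda^2c_0/n)$ for $0\le\lambda\le n/c_0$. Taking
$\lambda=nt/(2c_0)$ shows that $F_2$ exceeds its mean by more than $t$ with
probability at most $\exp\{-nt^2/(4c_0)\}$.

On $\mathcal E$, outside these two exceptional events,
$\|T-g\|_1\le\int\ell(g)+3\E F_1+4t$. The first inequality in
\eqref{eq:norm} now gives \eqref{eq:exp} with
$r_\gamma=2\int\ell(g)+6\E F_1$. \qed

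\section{Proof of the CLT}\label{app:clt}

\paragraph*{Taylor expansion.}
Since $\E\sqrt T\le\sqrt{g_h}$, the integral $\int e\sqrt T$ is almost surely
finite. So $M$ and $\Gamma$ are twice continuously differentiable on $U$, and
their Hessians differ by at most $\int e\,|\sqrt T-\sqrt g|$. By
\eqref{eq:key}, C5 and dominated convergence,
\[
\E_0\int e\,|\sqrt T-\sqrt g|
\le\int e\sqrt{2(g\wedge\epsilon)}+3\int e\,|\sqrt{g_h}-\sqrt g|\to0.
\]
By Theorem~\ref{thm:cons}, with probability tending to one $\hat\theta\in U$
and $\nabla M(\hat\theta)=0$. Integrating $\nabla^2M$ from $\theta_0$ to
$\hat\theta$ gives
\begin{equation}\label{eq:taylor}
\big(\mat A+o_{\Pp}(1)\big)(\hat\theta-\theta_0)=\nabla M(\theta_0)
=\int\dot s\sqrt T.
\end{equation}
Also $G(\phi)=\frac12\nabla\Gamma(\theta_0)=0$.

\paragraph*{Completing the square.}
Multiply the identity
$2\sqrt{g_hT}=2g_h+(T-g_h)-(\sqrt T-\sqrt{g_h})^2$ by $\phi_h$ and integrate:
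\begin{equation}\label{eq:square}
\int\dot s\sqrt T=b+\int\phi_h(T-g_h)-Q.
\end{equation}
The integrals converge almost surely, because
$\E\int\|\phi_h\|T=\int\|\phi_h\|g_h\le\|\dot s\|_2$. The set $\{g_h=0\}$
contributes nothing, because $\E T=0$ there.

\paragraph*{The linear term.}
Let $J_hv(x)=\int v(y)K_h(y-x)\,dy$. Lemma~\ref{lem:approx} below shows that
$J_h\phi_h\to\phi$ in $L^2(g)$. By Fubini's theorem and \eqref{eq:var},
applied to $v=J_h\phi_h-\phi$,
\begin{equation}\label{eq:linear}
\int\phi_h(T-g_h)=(\hat G-G)(J_h\phi_h)=\hat G(\phi)+o_{\Pp}(n^{-1/2}).
\end{equation}

\paragraph*{The quadratic term.}
By \eqref{eq:key}, $\E_0\|Q\|\le2\rho$. So $Q$ and $\E[Q\mid\mat Z]$ are both
$O_{\Pp}(\rho)$, and $B=b+O_{\Pp}(\rho)$. If $\sqrt n\rho\to0$, then
\eqref{eq:taylor}--\eqref{eq:linear} already prove \eqref{eq:expansion}.

For general $\rho$ we use the Efron--Stein inequality, which Devroye
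\cite{Dev87} applied to the $L^1$ error of a KDE. If $F$ and $F_i$ are square
integrable functions of independent arguments, and $F_i$ does not depend on
the $i$th argument, then $\Var F\le\sum_i\E(F-F_i)^2$
\cite[Theorem~3.1]{BLM}. Given $\mat Z$, the pairs $(\delta_i,Y_i)$ are
independent. (Under SRS--WOR, take the sample to be $\{1,\dots,n\}$.) Let
$Q_i$ be $Q$ with $T$ replaced by $T_i=T-k_i$. Both are bounded in norm by
$(\hat G+G)(J_h\|\phi_h\|)$, which is square integrable on $\mathcal E$ by
\eqref{eq:var} and \eqref{eq:jensen} below. Their difference is
\[
Q-Q_i=\int\phi_h\,\big(\sqrt T-\sqrt{T_i}\big)
\big(\sqrt T+\sqrt{T_i}-2\sqrt{g_h}\big).
\]
On $\mathcal E$ we have $\int k_i\le c_0/n$ and $k_i\le T\wedge\epsilon$. The
first bracket is nonnegative, at most $k_i/\sqrt T$ (with $0/0=0$), and at
most $\sqrt{k_i}$. The second is therefore bounded in absolute value by
$D=2|\sqrt T-\sqrt{g_h}|+\sqrt{T\wedge\epsilon}$. By Cauchy--Schwarz and
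$\sum_ik_i=T$,
\[
\sum_i\|Q-Q_i\|^2
\le\sum_i\Big(\int k_i\Big)\int\frac{k_i}{T}\|\phi_h\|^2D^2
\le\frac{c_0}{n}\int\|\phi_h\|^2D^2.
\]
By \eqref{eq:key}, $\E_0D^2\le18(g_h\wedge\epsilon)$. Applying Efron--Stein
to each coordinate, given $\mat Z$, and then Lemma~\ref{lem:approx}, we get
\[
n\,\E_0\big\|Q-\E[Q\mid\mat Z]\big\|^2
\le18c_0\int\|\phi_h\|^2(g_h\wedge\epsilon)\to0.
\]
This proves \eqref{eq:expansion} in all cases.

\paragraph*{The Normal limit.}
Under SRS--WOR, $\mat V=\bm\Sigma$ and the classical CLT applies to
$\hat G(\phi)$. Under Poisson--PPS we combine the design and model
fluctuations in the standard way \cite{RS}. Since
$\alpha_\gamma/\pi_i=\max\{\alpha_\gamma,\bar Z/Z_i\}$ and $1/Z$ is bounded,
\begin{equation}\label{eq:weights}
\max_i|\alpha_\gamma/\pi_i-w(Z_i)|=o_{\Pp}(1).
\end{equation}
Let $\bar\phi=N^{-1}\sum_i\phi(Y_i)$. Given the population,
$\sqrt n(\hat G(\phi)-\bar\phi)$ is a sum of independent centered vectors. By
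\eqref{eq:weights} and the law of large numbers, its covariance is
\begin{equation}\label{eq:cov}
\frac1N\sum_i\Big(\frac{\alpha_\gamma}{\pi_i}-\alpha_\gamma\Big)
\phi(Y_i)\phi(Y_i)\tr=\mat V-\alpha\bm\Sigma+o_{\Pp}(1).
\end{equation}
On $\mathcal E$ the $i$th vector has norm at most $c_0\|\phi(Y_i)\|/\sqrt n$.
The Lindeberg sum at level $\eta>0$ is then at most
\[
\frac{c_0}{N}\sum_i\|\phi(Y_i)\|^2\,\1\{c_0\|\phi(Y_i)\|>\eta\sqrt n\},
\]
whose mean tends to zero. The Lindeberg--Feller theorem gives, for
$t\in\R^p$,
\begin{multline}\label{eq:cf}
\E\big[\exp\{\mathrm i\sqrt n\,t\tr\hat G(\phi)\}\mid\text{population}\big]\\
=\exp\{\mathrm i\sqrt n\,t\tr\bar\phi
-\tfrac12t\tr(\mat V-\alpha\bm\Sigma)t\}+o_{\Pp}(1).
\end{multline}
Since $\sqrt n\,\bar\phi\Rightarrow N_p(0,\alpha\bm\Sigma)$, taking
expectations shows that $\sqrt n\,\hat G(\phi)\Rightarrow N_p(0,\mat V)$.

\paragraph*{Conclusion.}
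If $\sqrt nB=o_{\Pp}(1)$, then \eqref{eq:clt} follows from
\eqref{eq:expansion} by Slutsky's lemma. Conversely, \eqref{eq:clt} and
\eqref{eq:expansion} imply
$\sqrt n(\hat G(\phi)+B)\Rightarrow N_p(0,\mat V)$. If $Z\equiv1$, then $B$
is deterministic, and so $\sqrt nB\to0$. Under Poisson--PPS with $\alpha=0$,
the right side of \eqref{eq:cf} tends to $\exp(-t\tr\mat Vt/2)$. Multiply
\eqref{eq:cf} by $\exp(\mathrm i\sqrt n\,t\tr B)$, which is a function of the
population, and take expectations. This gives
$\E\exp(\mathrm i\sqrt n\,t\tr B)\to1$ for every $t$, that is,
$\sqrt nB=o_{\Pp}(1)$. \qed

\subsection{Technical Lemma}

\begin{lemma}\label{lem:approx}
Under C1, C2 and C5, $J_h\phi_h\to\phi$ in $L^2(g)$ and
$\int\|\phi_h\|^2(g_h\wedge\epsilon)\to0$.
\end{lemma}

\begin{proof}
Jensen's inequality and Fubini's theorem give, for every $v\in L^2(g_h)$,
\begin{equation}\label{eq:jensen}
\|J_hv\|_{L^2(g)}\le\|v\|_{L^2(g_h)}.
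\end{equation}
Given $\eta>0$, choose a continuous, compactly supported $\psi$ with
$\|\phi-\psi\|_{L^2(g)}<\eta$. Then $J_h\psi\to\psi$ uniformly. As $\psi$ is
bounded and $\sqrt{g_h}\to\sqrt g$ in $L^2$,
\[
\|\phi_h-\psi\|_{L^2(g_h)}\le\|\tfrac12\dot s-\psi\sqrt{g_h}\|_2
\to\|\tfrac12\dot s-\psi\sqrt g\|_2<\eta.
\]
By \eqref{eq:jensen} and the triangle inequality,
$\limsup\|J_h\phi_h-\phi\|_{L^2(g)}\le2\eta$. Moreover,
\[
\int\|\phi_h\|^2(g_h\wedge\epsilon)
\le2\|\phi_h-\psi\|_{L^2(g_h)}^2+2\epsilon\|\psi\|_2^2\le2\eta^2+o(1).
\]
Let $\eta\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:KV}}

By \eqref{eq:weights}, $n/\neff\to\kappa$ and
$n/\nv=n/\neff-\alpha_\gamma\to\kappa-\alpha$ in probability. Parts (i) and
(ii) therefore follow from Theorem~\ref{thm:clt}.

It remains to check the two sufficient conditions for
$\mat V=\kappa\bm\Sigma$. The case of independence is clear. Let
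$\mat C_\gamma$ be the left side of \eqref{eq:cov} with $K_h*\phi$ in place
of $\phi$. Assumption A7 includes $K_h*\phi\to\phi$ in $L^2(g)$, and the
coefficients in \eqref{eq:cov} are bounded on $\mathcal E$. Hence
$\mat C_\gamma\to\mat V-\alpha\bm\Sigma$ in probability. The clause of A11 on
the design variance says that $(\nv/n)\,\mat C_\gamma\to\bm\Sigma$ in
probability. Thus $\mat V-\alpha\bm\Sigma=(\kappa-\alpha)\bm\Sigma$. \qed

\end{document}
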